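\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fn}{\mathrm{fn}}
\newcommand{\fp}{\mathrm{fp}}
\newcommand{\gap}{\mathrm{GAP}}
\newcommand{\hS}{{\hat\Sigma}}

\title[The statistical price of early stopping]{A Sharp Trade-off Between Optimality Gap, Sample Size and Structural Error in Learning Gaussian Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the $\ell_0$-penalized likelihood estimator of a Gaussian directed acyclic graph on $m$ nodes when the integer program defining it is stopped at an optimality gap $\gap$. Xu, Taeb, Küçükyavuz and Shojaie bound its parameter error for $n\gtrsim m$ samples, and need about $m^2\log m$ samples to recover the equivalence class of a graph with about $m$ edges. We bound the number of structural errors for every gap, and for sample sizes that need not grow with $m$. Suppose that degrees are bounded and that certain local partial correlations exceed a small $\tau$. Once $n\tau^2$ is large, the expected number of errors is at most $C_\delta\{\gap/\tau^2+me^{-(1-\delta)n\tau^2/8}\}$, for any $\delta>0$. The first term is attained, and no estimator improves the exponent of the second. We also find the largest gap that guarantees exact recovery. It approaches $\tau^2/2$, which is larger than the earlier tolerance by a factor of the order of the number of edges. These results need no eigenvalue assumption, and they extend to growing degrees and to partial failure of faithfulness. Finally, for bounded degrees we remove the factor $\log m$ and the condition $n\gtrsim m$ from the parameter bound.
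\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background and Related Works}
In a Gaussian Bayesian network, each variable is a linear function of its parents in a directed acyclic graph plus independent noise. If the noise variances are unknown, observational data determine at best the Markov equivalence class of the graph. A standard estimator of this class minimizes an $\ell_0$-penalized negative log-likelihood. Branch-and-bound can compute it, but is usually stopped while the upper and lower bounds still differ. We ask how many errors the stopped solution can contain.

Van de Geer and Bühlmann \cite{vdGB} analyzed the exact minimizer under a beta-min condition over all orderings. Küçükyavuz et al.\ \cite{K} proved consistency under early stopping when the variances are equal. Our starting point is the work of Xu et al.\ \cite{Xu} on unequal variances. Write $s^\star$ for the number of true edges, $\lambda^2$ for the penalty per edge, and $\Delta$ for the maximum degree of the superstructure to which the search is confined. Their Theorem~1 gives squared Frobenius error $O(s^\star\log m/n)$ at a gap of the same order, provided $n\gtrsim m$. Their Theorem~2 recovers the equivalence class with $\lambda^2\asymp\Delta m\log m/n$ and a gap below $\lambda^2$, provided the squared nonzero coefficients exceed a multiple of $s^\star\lambda^2$. Later work treats coordinate descent \cite{XuCD} and early stopping for additive models \cite{Zhang}.

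Exact recovery from logarithmically many samples is known in several related settings. It holds under strong faithfulness for the PC algorithm \cite{KB} and for greedy equivalence search \cite{NHM}. It holds under sparsity and beta-min conditions over all orderings for penalized least squares \cite{AAZ}, whose target is a different representing graph, and for an empirical Bayes score \cite{ZC}. For variances known up to scale, Loh and Bühlmann \cite{LB} assume a population score margin, and also consider one normalized by the number of misspecified nodes. The order $\log m/\tau^2$ is minimax for exact recovery of polyforests \cite{GWA}, and Daskalakis et al.\ \cite{DKY} avoid condition numbers when variances are equal. In the Gaussian sequence model, the minimax number of selection errors is known precisely \cite{BNST}. We show that learning a sparse graph with unknown ordering has the same error exponent.

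\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, says that the objective grows linearly in the number of structural errors, simultaneously over all feasible graphs. It converts any optimality gap into an error bound. Theorem~\ref{thm:lower} gives matching converses, and Theorem~\ref{thm:param} treats the parameters. The table summarizes the case of bounded $\Delta$, $s^\star\asymp m$ and fixed confidence. Here $\tau$ is the signal strength and $r_0=(2\log m/n)^{1/2}$.

\begin{center}\small
\begin{tabular}{lll}
 & Xu et al.\ \cite{Xu} & This paper\\ \hline
Structural errors at a general gap & not treated & $\lesssim\gap/\tau^2+me^{-(1-\delta)n\tau^2/8}$\\
Samples for a small fraction of errors & not treated & $n\gtrsim1/\tau^2$, for every $m$\\
Samples for exact recovery & $n\gtrsim m^2\log m/\tau^2$ & $n\ge(8+\delta)\log m/\tau^2$\\
Gap allowed for exact recovery & $O(\tau^2/m)$ & $\tau\{\tau-(2+\delta)r_0\}/2$\\
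Squared Frobenius error & $m\log m/n$, for $n\gtrsim m$ & $m/n+\gap$, for $n\gtrsim\log m$\\ \hline
\end{tabular}
\end{center}

The difficulty is that a graph with few errors can still have many parent sets that differ from the true ones. Bounding the noise node by node then costs a factor of $m$. We first add edges to the graph until it is equivalent to the truth outside a small set of nodes. This step is a quantitative version of the population argument of Raskutti and Uhler \cite{RU}. Score equivalence then cancels all terms away from that set, a locality also visible in characteristic imsets \cite{HLS}. The remaining terms are dependent, and we bound their sum at once by a mixture of likelihood ratios. This gives the sharp constant and avoids condition numbers.

\subsection{Notations and Definitions}
Graphs have nodes $1,\dots,m$. We write $\pa_G(j)$ for the parents of $j$, $|G|$ for the number of edges, and $G-W$ for the graph with the nodes in $W$ deleted. A triple $i-k-j$ is unshielded if $k$ is adjacent to $i$ and $j$, but $i$ and $j$ are not adjacent. It is a collider if $i\to k\leftarrow j$. Two directed acyclic graphs are Markov equivalent exactly when they have the same skeleton and the same unshielded colliders \cite{VP}. For $j\notin P$, let
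\[
h_\Sigma(j\mid P)=\log\bigl(\Sigma_{jj}-\Sigma_{jP}\Sigma_{PP}^{-1}\Sigma_{Pj}\bigr),\qquad H_\Sigma(G)=\sum_jh_\Sigma\{j\mid\pa_G(j)\}.
\]
We put $\psi(x)=x-1-\log x$ and $x_+=\max(x,0)$.

\section{Problem setup}

\subsection{Modeling Framework}
We observe $n$ independent copies of $X={B^\star}^\top X+\epsilon$, where $\epsilon$ is centered Gaussian with a positive definite diagonal covariance matrix. The support of $B^\star$ is a directed acyclic graph $G^\star$ with $s^\star$ edges. Let $\Sigma^\star$ be the covariance of $X$, let $\Theta^\star$ be its inverse, and let $\hS$ be the sample second-moment matrix. Let $N(j)$ be the set of neighbors of $j$ in $G^\star$, and put $d=\max\{1,\max_j|N(j)|\}$.

The superstructure is a fixed undirected graph of maximum degree $\Delta\ge d$ that contains the skeleton of $G^\star$. It may be complete. A directed acyclic graph is \emph{feasible} if its skeleton lies in the superstructure and its in-degrees are at most a given $q\ge1$. We assume that $G^\star$ is feasible.

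For a feasible $G$, let $\fn(G)$ count the adjacencies of $G^\star$ that $G$ misses, and let $\fp(G)$ count the adjacencies of $G$ absent from $G^\star$. Call a triple conflicting if it is unshielded in both graphs and a collider in exactly one. Let $v(G)$ be the least number of nodes that meet every conflicting triple. The number of structural errors is
\[
D(G)=\fn(G)+\fp(G)+v(G).
\]
It vanishes exactly on the Markov equivalence class of $G^\star$.

\subsection{The Early-Stopped Estimator}
Put $\ell_n(\Theta)=\tr(\Theta\hS)-\log\det\Theta$. The program of \cite{Xu} minimizes
\begin{equation}\label{eq:obj}
\ell_n(\Gamma\Gamma^\top)+\lambda^2\|\Gamma-\mathrm{diag}(\Gamma)\|_{\ell_0}
\end{equation}
over matrices with positive diagonal whose off-diagonal support is a feasible graph. An \emph{early-stopped estimate} is any such matrix $\hat\Gamma$ whose objective is within $\gap$ of the minimum. Denote its graph by $\hat G$. Optimizing the coefficients on a graph $G$ gives the score $F(G)=m+H_\hS(G)+\lambda^2|G|$. Hence
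\begin{equation}\label{eq:basic}
F(\hat G)\le F(G^\star)+\gap.
\end{equation}

\section{Theoretical results for early stopping}

We measure signal strength by $\iota(i,j\mid S)=-\log(1-\rho_{ij\mid S}^2)$, where $\rho_{ij\mid S}$ is the population partial correlation. Note that $\iota(i,j\mid S)\ge\rho_{ij\mid S}^2$.

\begin{definition}[strong nodes]\label{def:strong}
A node $j$ is $\tau$-strong if $\iota(i,j\mid S)\ge\tau^2$ in both of the following cases:
\begin{itemize}
\item[(a)] $i\in N(j)$, and $S$ consists of fewer than $5d$ other superstructure neighbors of $j$;
\item[(b)] $i-k-j$ is unshielded in $G^\star$, $S\subseteq N(j)$, and $k\in S$ if and only if the triple is a collider.
\end{itemize}
We let $w$ be the sum of $|N(j)|$ over the nodes that are not $\tau$-strong.
\end{definition}

The condition $w=0$ is a local form of adjacency and orientation faithfulness \cite{RSZ,U}. The main theorem does not assume it, and places no condition on $\Sigma^\star$. For a noise level $r$, define
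\[
\gamma(r)=\min\{\lambda^2-r^2,\ (\tau-r)^2-\lambda^2\}.
\]

\begin{theorem}\label{thm:main}
For each $\varepsilon\in(0,1]$ there are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $t\ge\log\Delta$ satisfy $t+q\log(2\Delta)+d^2\le cn$, and put
\[
r^2=\frac{(2+\varepsilon)(t+\log\Delta)+Cd^2\log(2d)}{n}.
\]
Suppose $r<\lambda<\tau-r$, and write $\gamma=\gamma(r)$. Then there is a random variable $R\ge0$ with $\E R\le Cme^{-t}$ and $\pr(R>0)\le Cme^{-t}$ such that, almost surely, every feasible $G$ satisfies
\begin{equation}\label{eq:main}
F(G)-F(G^\star)\ge\gamma\lceil D(G)/3\rceil-\lambda^2(4w+R).
\end{equation}
In particular, every early-stopped estimate has $D(\hat G)\le3\{\gap+\lambda^2(4w+R)\}/\gamma$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. The hypotheses do not involve $m$. The parameter $t$ interpolates between approximate and exact recovery.

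\begin{corollary}\label{cor}
(a) For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Suppose $\tau\le c_\delta$, $q\log(2\Delta)\le c_\delta n$ and $\log\Delta+d^2\log(2d)\le c_\delta n\tau^2$. Then, for $\lambda=\tau/2$,
\[
\E D(\hat G)\le C_\delta\Bigl\{\frac{\gap}{\tau^2}+w+me^{-(1-\delta)n\tau^2/8}\Bigr\}.
\]
(b) In Theorem~\ref{thm:main}, suppose $w=0$. With probability at least $1-Cme^{-t}$, every early-stopped estimate satisfies $D(\hat G)\le3\lfloor\gap/\gamma\rfloor$. On this event, $\hat G$ is Markov equivalent to $G^\star$ whenever $\gap<\gamma$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}. For bounded $\Delta$, $w=0$ and small $\alpha$, part (a) gives at most $\alpha m$ expected errors from $n\asymp\log(1/\alpha)/\tau^2$ samples, at a gap of order $\alpha\tau^2m$.

To interpret part (b), let $m\to\infty$ with $\log\Delta+d^2\log(2d)=o(\log m)$ and $\log m+q\log(2\Delta)=o(n)$. The choice $t=(1+\varepsilon)\log m$ eventually gives $r\le(1+\varepsilon)r_0$, where $r_0=(2\log m/n)^{1/2}$. Thus $n\ge(8+\delta)\log m/\tau^2$ suffices for exact recovery. The tolerance $\gamma$ is largest at $\lambda^2=\{r^2+(\tau-r)^2\}/2$, where it equals $\tau(\tau-2r)/2$. Appendix~\ref{app:compare} compares our hypothesis with that of \cite[Theorem~2]{Xu}.

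For the converses, let $m$ be divisible by four and let the superstructure be a perfect matching. Let $\mathcal M$ be the class of models with unit variances in which the matched pairs are independent of one another and each has correlation $0$ or $\rho$, where $-\log(1-\rho^2)=\tau^2$. All these models have $d=\Delta=1$ and $w=0$.

\begin{theorem}\label{thm:lower}
Let $\tau\to0$ and $n\tau^2\to\infty$, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Every estimator has $\max_{\mathcal M}\E D\ge me^{-\{1+o(1)\}n\tau^2/8}$. If $n\tau^2\le(8-\delta)\log m$, its smallest probability of exact recovery over $\mathcal M$ tends to zero.
\end{itemize}
Now take a model in which half of the pairs are correlated, and any $\lambda>0$.
\begin{itemize}
\item[(b)] Almost surely, some early-stopped estimate has $D(\hat G)\ge\min\{\lfloor\gap/\lambda^2\rfloor,m/4\}$.
\item[(c)] Suppose $m\to\infty$, $\tau\ge2r_0$ and $\gap\ge[\gamma\{(1-\delta)r_0\}]_+$. With probability tending to one, some early-stopped estimate has the wrong equivalence class.
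\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It shows that the exponent $1/8$, the linear dependence on the gap, and both terms of the tolerance $\gamma$ are sharp.

We turn to the parameters. For an ordering $\pi$, let $\tilde\Gamma^\star(\pi)$ be the unique matrix with positive diagonal that is triangular with respect to $\pi$ and satisfies $\tilde\Gamma^\star(\pi)\tilde\Gamma^\star(\pi)^\top=\Theta^\star$.

\begin{theorem}\label{thm:param}
Let the eigenvalues of $\Sigma^\star$ lie in $[\underline\kappa,\bar\kappa]$. There are $c,C>0$, depending only on these bounds, with the following property. Let $t\ge1$ satisfy $t+\log m+q\log(2\Delta)\le cn$. Put $\vartheta=1$ if $m\le cn$ and $\vartheta=\Delta$ otherwise, and let $\lambda^2\ge C\vartheta\log(2\Delta)/n$. With probability at least $1-10e^{-t}$, every early-stopped estimate and every topological ordering $\hat\pi$ of $\hat G$ satisfy
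\[
\|\hat\Gamma-\tilde\Gamma^\star(\hat\pi)\|_F^2+\lambda^2\fp(\hat G)\le C\Bigl\{\vartheta\,\frac{s^\star+mt}{n}+\lambda^2\fn(\hat G)+\gap\Bigr\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:param}. Since $\fn(\hat G)\le s^\star$, the choices $t\asymp\log m$ and $\lambda^2\asymp\log m/n$ give the rate of \cite[Theorem~1]{Xu} when $n\gtrsim m$ and $s^\star\gtrsim m$. Some lower bound on $s^\star$ is needed for that rate, because $m$ variances are estimated. For bounded $\Delta$ and fixed $t$, the smaller penalty $\lambda^2\asymp1/n$ gives $O(m/n+\gap)$ as soon as $n\gtrsim\log m$.

\section{Discussion}
Our constants are sharp when $\log\Delta+d^2\log(2d)$ is small relative to $n\tau^2$ or, for exact recovery, to $\log m$. We do not claim that the degree term is optimal, and graphs with large hubs need another argument. We count errors in adjacencies and colliders because a bound like \eqref{eq:main} cannot hold for the edge marks of completed partially directed graphs. One false edge, costing at most $\lambda^2$, can shield a collider and remove the orientation of an arbitrarily long path below it. Finally, our results concern the quality of a solution at a given gap. They do not bound the time a solver needs to reach that gap.

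\appendix
\section{Proofs}

\subsection{Preliminary lemmas}
All conditioning sets below have fewer than $n$ elements, so the required submatrices of $\hS$ are almost surely nonsingular. Inequalities and identities in $h_\Sigma$ that hold for $\Sigma\succ0$ then extend to $\hS$ by continuity. We use score equivalence: Markov equivalent graphs have the same $H_\Sigma$, since they define the same Gaussian model \cite{Ch}.

Fix $j$ and $P\not\ni j$, and put $p=|P|+1$. For $u$ supported on $P\cup\{j\}$ with $u_j>0$, let $f_\Sigma(u)=u^\top\Sigma u-2\log u_j-1$. Then
\begin{equation}\label{eq:var}
h_\Sigma(j\mid P)=\min_uf_\Sigma(u).
\end{equation}
In particular, $h_\Sigma(j\mid P)$ is concave in $\Sigma$.

Let $\|u\|_\star^2=u^\top\Sigma^\star u$, and let $u^\star$ minimize $f_{\Sigma^\star}$. Stationarity gives $z^\top\Sigma^\star u^\star=z_j/u^\star_j$ for every $z$ supported on $P\cup\{j\}$. Hence $\|u^\star\|_\star=1$ and
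\begin{equation}\label{eq:coord}
|z_j|\le u_j^\star\|z\|_\star.
\end{equation}
Let $\eta=\eta(j,P)$ be the supremum of $|z^\top(\hS-\Sigma^\star)z|$ over such $z$ with $\|z\|_\star=1$. By \cite[Theorem~4.6.1]{V}, there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:eta}
\pr\bigl[\min(\eta,1)>C_0\{(p+x)/n\}^{1/2}\bigr]\le2e^{-x}\qquad(x\ge0).
\end{equation}
On $P\cup\{j\}$, the gradient of $f_\hS$ at $u^\star$ is $2(\hS-\Sigma^\star)u^\star$. Convexity of $-\log$ therefore gives
\begin{equation}\label{eq:convex}
f_\hS(u)-f_\hS(u^\star)\ge(1-\eta)\|u-u^\star\|_\star^2-2\eta\|u-u^\star\|_\star.
\end{equation}

Define $K(\Sigma)=\tr(\Theta^\star\Sigma)-\log\det(\Theta^\star\Sigma)-m$. The first lemma is a form of the classical large deviation bound for convex sets \cite{Cs}. It does not require $n\ge m$.

\begin{lemma}\label{lem:concave}
Let $\Psi(\Sigma)$ be an affine function plus a finite sum of terms $h_\Sigma(j\mid P)$. If $\Psi\le K$ on the positive definite cone, then $\E\exp\{n\Psi(\hS)/2\}\le1$.
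\end{lemma}

\begin{proof}
On this open convex cone, $\Psi$ is concave and $K$ is convex. By separation, there is an affine function $A(\Sigma)=\tr\{(\Theta^\star-\Theta)\Sigma\}+a$, with $\Theta$ symmetric, such that $\Psi\le A\le K$. The second inequality reads
\[
a\le\tr(\Theta\Sigma)-\log\det\Sigma-m-\log\det\Theta^\star\qquad(\Sigma\succ0).
\]
The right side is bounded below only if $\Theta\succ0$. Taking $\Sigma=\Theta^{-1}$ gives $a\le\log\det\Theta-\log\det\Theta^\star$. Thus $\Psi(\hS)\le\ell_n(\Theta^\star)-\ell_n(\Theta)$, and $\exp\{n\Psi(\hS)/2\}$ is at most a likelihood ratio with mean one.
\end{proof}

\begin{lemma}\label{lem:net}
There are absolute constants $c_1,C_1>0$ with the following property. Let $p\le x\le c_1n$. There are a finite nonrandom set $\mathcal U$ of vectors as in \eqref{eq:var} and a random variable $Y\ge0$, with $\E Y+\pr(Y>0)\le C_1e^{-x}$, such that for all $\theta\in(0,1]$,
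\[
2\log|\mathcal U|+n\min_{u\in\mathcal U}\{f_\hS(u)-h_\hS(j\mid P)\}\le\theta x+C_1p\log(2/\theta)+Y.
\]
\end{lemma}

\begin{proof}
Put $\eta_0=C_0(3x/n)^{1/2}$, and choose $c_1\le1/2$ so that $\eta_0\le1/6$. On the ball $\|u-u^\star\|_\star\le3\eta_0$, inequality \eqref{eq:coord} gives $u_j\ge u_j^\star/2$. Let $\mathcal U$ be a maximal $(p/n)^{1/2}$-separated subset of this ball containing $u^\star$. Comparing volumes, for an absolute constant $C_2$,
\[
2\log|\mathcal U|\le2p\log\{1+6\eta_0(n/p)^{1/2}\}\le p\log(C_2x/p)\le\theta x+p\log(C_2/\theta).
\]

Suppose $\eta\le\eta_0$. By \eqref{eq:convex}, the minimizer of $f_\hS$ lies in the ball. There, the second derivative of $f_\hS$ in direction $z$ is $2z^\top\hS z+2z_j^2/u_j^2\le12\|z\|_\star^2$. The point of $\mathcal U$ nearest to the minimizer therefore has $f_\hS(u)-h_\hS(j\mid P)\le6p/n$.

Otherwise use $u^\star$. Put $g=f_\hS(u^\star)-h_\hS(j\mid P)$ and $Y=ng\,1\{\eta>\eta_0\}$. Let $k=|P|$ and $\nu=n-k\ge n/2$. Splitting the population residual into its projection on the regressors and the remainder gives
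\[
ng=\chi_k^2+n\psi(\chi_\nu^2/n)\le\chi_k^2+2\nu\psi(\chi_\nu^2/\nu)+2k.
\]
Chernoff's bound gives $\pr(\chi_k^2>2k+3y)\le e^{-y}$ and $\pr\{\nu\psi(\chi_\nu^2/\nu)>2y\}\le2e^{-y}$. Hence $\pr(ng>4k+7y)\le3e^{-y}$. Also $\pr(\eta>\eta_0)\le2e^{-2x}$ by \eqref{eq:eta}. Consequently $\E Y\le\{2(4k+14x)+21\}e^{-2x}$, which suffices because $k\le x$.
\end{proof}

\begin{lemma}\label{lem:corr}
For $P\subseteq P'\not\ni j$, let $I=h_{\Sigma^\star}(j\mid P)-h_{\Sigma^\star}(j\mid P')$, and define $\hat I$ likewise from $\hS$. For $y\ge0$,
\[
\pr(\hat I^{1/2}<I^{1/2}-y)\le(\cosh y)^{-(n-|P|)}.
\]
\end{lemma}

\begin{proof}
We may assume $I^{1/2}>y$. Let $U$ be the population regression of $X_j$ on $X_{P'}$. The partial correlation of $X_j$ and $U$ given $X_P$ is $\tanh z$, where $z>0$ and $2\log\cosh z=I$. Its sample version $\hat\rho$ satisfies $\hat I\ge-\log(1-\hat\rho^2)$. The function $(2\log\cosh z)^{1/2}$ is increasing and $1$-Lipschitz on $[0,\infty)$. So $z>y$, and the event in question implies $\hat\rho<\tanh(z-y)$.

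After projecting out $X_P$, the statistic $\hat\rho$ is the uncentered correlation of $\nu=n-|P|$ independent standard Gaussian pairs with correlation $\tanh z$. If $S$ is their Gram matrix, the event implies $2S_{12}\le\tanh(z-y)(S_{11}+S_{22})$. In terms of the sum and difference of each pair, this says $e^yV_1\le e^{-y}V_2$, with $V_1,V_2$ independent $\chi_\nu^2$ variables. Its probability is at most
\[
\E\exp\{\tfrac12\sinh y\,(e^{-y}V_2-e^yV_1)\}=\{(1-e^{-y}\sinh y)(1+e^y\sinh y)\}^{-\nu/2}=(\cosh y)^{-\nu}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $M(j)$ be the set of nodes outside $N(j)\cup\{j\}$ that are superstructure neighbors of $j$ or share a neighbor with $j$ in $G^\star$. Then $|M(j)|\le\Delta+d^2\le2d\Delta$. Call $P$ \emph{admissible} for $j$ if $P\subseteq N(j)\cup M(j)$ and $b(P):=|P\setminus N(j)|\le q$. For each $j$, at most $2^d(2d\Delta)^b$ admissible sets have $b(P)=b$. Put
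\[
x_b=t+b\log(8d\Delta)+2d^2,\qquad\beta(0)=0,\qquad\beta(b)=(1+b)/2\quad(b\ge1).
\]
For admissible sets,
\begin{equation}\label{eq:count}
|P|+1\le x_{b(P)}\le3cn,\qquad\sum_Pe^{-x_{b(P)}}\le e^{-t}.
\end{equation}
Since $t\ge\log\Delta$, we have $t+b\log\Delta\le\beta(b)(t+\log\Delta)$ for $b\ge1$. Given any constant $C_3=C_3(\varepsilon)$, we can therefore choose $C$ so that
\begin{equation}\label{eq:budget}
(2+\varepsilon)x_0\le nr^2,\qquad(2+\varepsilon)x_b+C_3\{b+d^2\log(2d)\}\le nr^2\beta(b)\quad(b\ge1).
\end{equation}

Consider a directed acyclic graph $G'$ with admissible parent sets $P_j'$. Write $b_j=b(P_j')$ and $W=\{j:b_j\ge1\}$. Call $G'$ \emph{closed} if its skeleton contains that of $G^\star$ and $G'-W$ is Markov equivalent to $G^\star-W$. A closed graph need not be feasible, and its model need not contain $\Sigma^\star$. The next proposition limits how much it can overfit.

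\begin{proposition}\label{prop:closed}
There is a random variable $R_1\ge0$, with $\E R_1$ and $\pr(R_1>0)$ at most an absolute constant times $me^{-t}$, such that every closed $G'$ satisfies
\[
H_\hS(G^\star)-H_\hS(G')\le r^2\sum_j\beta(b_j)+R_1/n.
\]
\end{proposition}

\begin{proof}
Put $\Phi(\Sigma)=H_\Sigma(G^\star)-H_\Sigma(G')$. For $\Sigma\succ0$, conditioning each node on all its predecessors shows that $H_\Sigma(G')\ge\log\det\Sigma$. Inserting the true parameters in \eqref{eq:var} gives $m+H_\Sigma(G^\star)\le\tr(\Theta^\star\Sigma)-\log\det\Theta^\star$. Therefore
\begin{equation}\label{eq:PhiK}
\Phi\le K.
\end{equation}

Let $P_j^\star=\pa_{G^\star}(j)$, and let $\partial W$ be the set of nodes outside $W$ that have a $G^\star$-neighbor in $W$. Nodes outside $W\cup\partial W$ have no parent in $W$ in either graph. Subtracting the identity $H_\Sigma(G^\star-W)=H_\Sigma(G'-W)$ yields
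\begin{equation}\label{eq:local}
\begin{split}
\Phi(\Sigma)={}&\sum_{j\in W\cup\partial W}\{h_\Sigma(j\mid P_j^\star)-h_\Sigma(j\mid P_j')\}\\
&+\sum_{k\in\partial W}\{h_\Sigma(k\mid P_k'\setminus W)-h_\Sigma(k\mid P_k^\star\setminus W)\}.
\end{split}
\end{equation}
Thus $\Phi$ depends only on $W$ and $(P_j')_{j\in W\cup\partial W}$, which we call the \emph{description} of $G'$. If $W$ is empty, then $\Phi=0$.

Each $j\in W$ has at most $d$ neighbors in $\partial W$, and each of these has at most $2^d$ possible parent sets. Summing over the descriptions of closed graphs with $W\ne\emptyset$, we obtain
\begin{equation}\label{eq:kraft}
\sum\exp\Bigl(-\sum_{j\in W}x_{b_j}\Bigr)\le\Bigl\{1+\sum_{b\ge1}2^{d(d+1)}(2d\Delta)^be^{-x_b}\Bigr\}^m-1\le(1+e^{-t})^m-1.
\end{equation}

For every admissible pair $(j,P)$, take $\mathcal U_{j,P}$ and $Y_{j,P}$ from Lemma~\ref{lem:net} with $x=x_{b(P)}$. This is allowed by \eqref{eq:count} if $c$ is small. Fix a description. Let $\mathcal A$ list the pairs $(j,P)$ that occur with a minus sign in \eqref{eq:local}. Each is admissible and is listed at most twice. For $\mathbf u\in\mathcal V:=\prod_{\mathcal A}\mathcal U_{j,P}$, form $\Psi_{\mathbf u}$ by replacing each of these terms $h_\Sigma(j\mid P)$ with $f_\Sigma$ evaluated at the corresponding component of $\mathbf u$. By \eqref{eq:var} and \eqref{eq:PhiK}, $\Psi_{\mathbf u}\le\Phi\le K$. The negative terms are now affine in $\Sigma$, so Lemma~\ref{lem:concave} applies to $\Psi_{\mathbf u}$.

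We combine these bounds with weights, as in \cite{BC}. Define
\[
T=\sum_{\text{descriptions},\ W\ne\emptyset}\ \frac1{|\mathcal V|}\sum_{\mathbf u\in\mathcal V}\exp\Bigl\{\frac n2\Psi_{\mathbf u}(\hS)-\sum_{j\in W}x_{b_j}\Bigr\},\qquad Z=\log\max(T,1).
\]
By \eqref{eq:kraft}, $\E T\le\exp(me^{-t})-1$. Jensen's inequality gives $\E Z\le\log(1+\E T)\le me^{-t}$. Markov's inequality gives $\pr(Z>0)\le\min(1,\E T)\le2me^{-t}$. Every term of $T$ is at most $e^Z$. Choosing the best $\mathbf u$ therefore gives
\[
n\Phi(\hS)\le2Z+2\sum_{j\in W}x_{b_j}+\sum_{(j,P)\in\mathcal A}\Bigl[2\log|\mathcal U_{j,P}|+n\min_{u\in\mathcal U_{j,P}}\{f_\hS(u)-h_\hS(j\mid P)\}\Bigr].
\]

Assign each node of $\partial W$ to a neighbor in $W$. A node $j\in W$ then accounts for its own pair, which has $p\le b_j+d+1$. It also accounts for at most $2d$ other pairs, which have $p\le d+1$ and $x=x_0\le x_{b_j}$. Apply Lemma~\ref{lem:net} with $\theta=\varepsilon/2$ to the first pair and $\theta=\varepsilon/(4d)$ to the others. For some $C_3=C_3(\varepsilon)$,
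\[
n\Phi(\hS)\le\sum_{j\in W}\bigl[(2+\varepsilon)x_{b_j}+C_3\{b_j+d^2\log(2d)\}\bigr]+R_1,\qquad R_1=2Z+2\sum_{j,P}Y_{j,P},
\]
where the last sum runs over all admissible pairs. Now \eqref{eq:budget} gives the inequality, and \eqref{eq:count} gives the bounds on $R_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: nodes with unusual samples.} Put $y_b^2=(2+\varepsilon)x_b/n$. Say that $j$ \emph{fails} if, in the notation of Lemma~\ref{lem:corr}, $\hat I^{1/2}<I^{1/2}-y_{b(P')}$ for some admissible $P\subseteq P'$. For small $c$, \eqref{eq:count} and $\log\cosh y\ge y^2/2-y^4/12$ give $(n-|P|)\log\cosh y_b\ge x_b$. There are at most $3^d(4d\Delta)^b$ such pairs with $b(P')=b$. So $j$ fails with probability at most $2\cdot3^de^{-2d^2-t}\le e^{-t}/d$.

Let $B$ be the number of failing nodes, and set $R=4dB+R_1/(n\lambda^2)$. Since $n\lambda^2\ge nr^2\ge1$, this variable has the stated properties.

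\emph{Step 2: closing a graph.} Fix a feasible $G$, with parent sets $P_j$, and a topological ordering. Let $S_j$ be the set of members of $N(j)$ that precede $j$. Start with $P_j'=P_j\cup S_j$. Suppose that $P_j\subseteq N(j)$ and that $G^\star$ has an unshielded triple $i-k-j$, with $i$ preceding $j$, such that
\begin{equation}\label{eq:wrong}
k\in S_j\quad\Longleftrightarrow\quad\text{the triple is a collider in }G^\star.
\end{equation}
In that case, also add one such $i$ to $P_j'$.

The sets $P_j'$ are admissible and respect the ordering. They define a directed acyclic graph $G'$ that contains $G$ and every true adjacency. Each false edge of $G'$ has its head in $W$, so $G'-W$ and $G^\star-W$ have the same skeleton. Take an unshielded triple $i-k-j$ of this skeleton, with $i$ preceding $j$. It is a collider in $G'$ exactly when $k\notin S_j$. Because $j\notin W$, the equivalence \eqref{eq:wrong} is false. So the triple is also a collider in $G^\star$ exactly when $k\notin S_j$. Thus $G'$ is closed. Since $G\subseteq G'$, the same argument shows that $W$ meets every conflicting triple of $G$.

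Put $a_j=|P_j'\setminus P_j|$ and $\beta_j=\beta(b_j)$. We have $\sum a_j\ge\fn(G)$, $\sum\beta_j\ge|W|\ge v(G)$ and $\sum\beta_j\ge\sum\lceil b_j/2\rceil\ge\lceil\fp(G)/2\rceil$. Therefore
\begin{equation}\label{eq:D}
\sum_j(a_j+\beta_j)\ge\fn(G)+\max\{v(G),\lceil\fp(G)/2\rceil\}\ge\lceil D(G)/3\rceil.
\end{equation}
Let $I_j$ and $\hat I_j$ be the quantities of Lemma~\ref{lem:corr} for $P_j\subseteq P_j'$. Then $H_\hS(G)-H_\hS(G')=\sum\hat I_j$ and $|G|-s^\star=\sum(b_j-a_j)$. Proposition~\ref{prop:closed} gives
\begin{equation}\label{eq:sum}
F(G)-F(G^\star)\ge\sum_jJ_j-R_1/n,\qquad J_j=\hat I_j-r^2\beta_j+\lambda^2(b_j-a_j).
\end{equation}

\emph{Step 3: the contribution of one node.} Drop the index from $a_j,b_j,\beta_j$. Put $\mu^2=\lambda^2+\gamma\le2\lambda^2$ and $\tau_0=r+\mu\le\tau$. From $\hat I_j\ge0$ and $\lambda^2-r^2\ge\gamma$,
\begin{equation}\label{eq:crude}
J_j\ge\gamma(a+\beta)+\lambda^2(b-\beta)-\mu^2a.
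\end{equation}
As $b\ge\beta$ and $a\le2|N(j)|$, every node satisfies
\begin{equation}\label{eq:weak}
J_j\ge\gamma(a+\beta)-4\lambda^2|N(j)|.
\end{equation}

We claim that $J_j\ge\gamma(a+\beta)$ if $j$ is $\tau$-strong and does not fail. By \eqref{eq:crude}, we may assume
\begin{equation}\label{eq:case}
\mu^2a>\lambda^2(b-\beta).
\end{equation}
Then $a\ge1$. If $b\ge2$, only members of $N(j)$ were added, so $a\le d$, and \eqref{eq:case} gives $b\le4d$. In all cases $|P_j'|\le5d$. Add the members of $S_j\setminus P_j$ to $P_j$ one at a time, followed by the extra node $i$ if there is one. By parts (a) and (b) of Definition~\ref{def:strong} respectively, each addition lowers $h_{\Sigma^\star}(j\mid\cdot)$ by at least $\tau^2$. Hence $I_j\ge a\tau_0^2$.

If $b=0$, then $y_0\le r$ by \eqref{eq:budget}. So $\hat I_j\ge(\tau_0\sqrt a-r)^2\ge a\mu^2$, and $J_j\ge\gamma a$.

If $b\ge1$, then $y_b\le r\sqrt\beta$ and $b=2\beta-1$. By \eqref{eq:case},
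\[
\tau_0^2a\ge r^2+\mu^2a>r^2+\lambda^2(\beta-1)\ge r^2\beta.
\]
Thus $\hat I_j\ge(\tau_0\sqrt a-r\sqrt\beta)^2$. Using $2\sqrt{a\beta}\le a+\beta$, we obtain
\begin{align*}
J_j&\ge\tau_0^2a-\tau_0r(a+\beta)+\lambda^2(2\beta-1-a)\\
&=(\mu^2-r^2)+(a-1)(r\mu+\gamma)+(\beta-1)(2\lambda^2-r^2-r\mu).
\end{align*}
Here $\mu^2-r^2\ge2\gamma$. Also, $r\mu\le(r^2+\mu^2)/2$ gives
\[
2\lambda^2-r^2-r\mu\ge\{3(\lambda^2-r^2)-\gamma\}/2\ge\gamma.
\]
This proves the claim.

The remaining nodes have total degree at most $w+dB$. Apply \eqref{eq:weak} to them and the claim to the others. Then \eqref{eq:sum} and \eqref{eq:D} give \eqref{eq:main}. The last assertion of the theorem follows from \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
For (a), take $\varepsilon=\delta$ and $t=(1-\delta)n\tau^2/8$. If $c_\delta$ is small, the hypotheses of Theorem~\ref{thm:main} on $t$ hold. Since $(2+\delta)t/n=(1-\delta/2-\delta^2/2)\lambda^2$, we may also ensure $r^2\le(1-\delta/2)\lambda^2$. With $\tau=2\lambda$,
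\[
(\tau-r)^2-\lambda^2=(\lambda-r)(3\lambda-r)\ge\lambda^2-r^2.
\]
Hence $\gamma\ge\delta\lambda^2/2$, and (a) follows by taking expectations. Part (b) follows from \eqref{eq:basic} and \eqref{eq:main} on the event $R=0$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
(a) Make each pair correlated independently with probability $1/2$. Let $p_0,p_1$ be the two densities of the $n$ observations of one pair, and let $e_n=\frac12\int\min(p_0,p_1)$. Under this prior, any estimator makes at least $me_n/2$ adjacency errors in expectation. It makes none with probability at most $(1-e_n)^{m/2}$.

Let $\mathbb Q$ have density proportional to $(p_0p_1)^{1/2}$. Its normalizing constant is
\[
A_n=(1-\rho^2)^{n/4}(1-\rho^2/4)^{-n/2}=e^{-\{1+o(1)\}n\tau^2/8}.
\]
With $\Lambda=\log(p_1/p_0)$, Jensen's inequality gives
\[
2e_n=A_n\E_{\mathbb Q}e^{-|\Lambda|/2}\ge A_n\exp(-\E_{\mathbb Q}|\Lambda|/2).
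\]
In sum and difference coordinates, $\Lambda$ is a sum of $2n$ independent terms $\{z^2(1-1/s)-\log s\}/2$. Here $s=1\pm\rho$, and $z$ is centered Gaussian with variance $2s/(1+s)$ under $\mathbb Q$. Each term has mean $(s-1)/(s+1)-\frac12\log s=O(\tau^3)$ and variance $O(\tau^2)$. Thus $\E_{\mathbb Q}|\Lambda|=O(n\tau^3+\tau\sqrt n)=o(n\tau^2)$, and $e_n\ge e^{-\{1+o(1)\}n\tau^2/8}$. This proves the first assertion. If $n\tau^2\le(8-\delta)\log m$, then $me_n\to\infty$, which proves the second.

(b) Adding the edge of a pair changes $F$ by $\lambda^2-\hat I\le\lambda^2$, where $\hat I=-\log(1-\hat\rho^2)$ and $\hat\rho$ is the sample correlation of the pair. Start from an optimal graph and add uncorrelated pairs until the stated number of false edges is reached. The fitted coefficients are almost surely nonzero, so the fitted matrix has exactly this graph.

(c) Regressing one member of a pair on the other gives $\hat I=\log(1+T^2)$, with $T=(\kappa\chi_n+\xi)/\chi_{n-1}$. Here $\xi$ is standard Gaussian, and $\xi,\chi_n,\chi_{n-1}$ are independent. For an uncorrelated pair $\kappa=0$. For a correlated pair $\kappa=(e^{\tau^2}-1)^{1/2}$.

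Select the uncorrelated pair with the largest $\xi$ and the correlated pair with the smallest $\xi$. These values are $\pm\{1+o_P(1)\}(2\log m)^{1/2}$. The selection is independent of the chi variables, which equal $\sqrt n+O_P(1)$. The selected pairs therefore have $T=\kappa\pm\{1+o_P(1)\}r_0$. The derivative of $\{\log(1+T^2)\}^{1/2}$ tends to one as $T\downarrow0$, and $2r_0\le\tau\to0$. Put $r=(1-\delta)r_0$. With probability tending to one, the first pair has $\hat I\ge r^2$ and the second has $\hat I\le(\tau-r)^2$.

Adding the first edge to $G^\star$ or deleting the second thus gives a wrong graph with score at most $F(G^\star)+\gamma(r)$. If $F(G^\star)$ is the optimal value, this graph is within $\gap$ of it. Otherwise an optimal graph is itself wrong.\qed

\subsection{Proof of Theorem~\ref{thm:param}}\label{app:param}
Implicit constants depend only on $\underline\kappa$ and $\bar\kappa$. For a feasible $G$, let $\Gamma_G$ have as its columns the population minimizers $u^\star$ for the pairs $(j,\pa_G(j))$. Put
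\[
\Theta_G=\Gamma_G\Gamma_G^\top,\qquad A={\Sigma^\star}^{1/2}\Theta_G{\Sigma^\star}^{1/2},\qquad K_G=\sum_i\psi(\alpha_i),
\]
where the $\alpha_i$ are the eigenvalues of $A$. Also put $E_G=\{s^\star+mt+\fp(G)\log(2\Delta)\}/n$.

\emph{Step 1: bias.} Let $\pi$ be a topological ordering of $G$. The matrix $U=\tilde\Gamma^\star(\pi)^{-1}\Gamma_G$ is triangular with respect to $\pi$ and has positive diagonal. Hence
\begin{equation}\label{eq:p1}
K_G=\|U\|_F^2-2\sum_j\log U_{jj}-m\ge\|U-I\|_F^2\ge\underline\kappa\,\|\Gamma_G-\tilde\Gamma^\star(\pi)\|_F^2.
\end{equation}

\emph{Step 2: coefficients.} There are at most $m(2\Delta)^q$ feasible pairs $(j,P)$. By \eqref{eq:eta}, all of them have $\eta(j,P)\le1/6$, except with probability $2e^{-t}$. Maximizing over feasible parent sets, define
\[
\xi_j=\max_P\Bigl[nC_0^{-2}\min\{\eta(j,P),1\}^2-2|N(j)|-1-b(P)\{1+\log(2\Delta)\}\Bigr]_+.
\]
At most $2^{|N(j)|}\Delta^b$ of these sets have $b(P)=b$. So \eqref{eq:eta} gives $\pr(\xi_j>y)\le4e^{-y}$, whence $\E e^{\xi_j/2}\le5$. By convexity, $\E\exp\{\sum_j\xi_j/(2m)\}\le5$. Thus $\sum_j\xi_j\le2mt$, except with probability $5e^{-t}$.

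For $\eta\le1/6$, the right side of \eqref{eq:convex} is at least $\|u-u^\star\|_\star^2/2-3\eta^2$. Summing over columns, every feasible $\Gamma$ with graph $G$ satisfies
\begin{equation}\label{eq:p2}
\ell_n(\Gamma\Gamma^\top)-\ell_n(\Theta_G)\ge\tfrac12\underline\kappa\,\|\Gamma-\Gamma_G\|_F^2-O(E_G).
\end{equation}

\emph{Step 3: likelihood of the population fit.} Put $S={\Theta^\star}^{1/2}\hS{\Theta^\star}^{1/2}$. Then
\[
\ell_n(\Theta_G)-\ell_n(\Theta^\star)=K_G+\tr\{(S-I)(A-I)\}.
\]
Let $L=2$ if $m\le cn$, and $L=(\Delta+1)\bar\kappa/\underline\kappa$ otherwise. Obtain $A_0$ from $A$ by replacing each eigenvalue $\alpha$ with $\min(\alpha,L)$.

Suppose $m\le cn$. Then \eqref{eq:eta} with $p=m$ gives $\|S-I\|_{\rm op}\le1/8$, except with probability $2e^{-t}$. As $(\alpha-2)_+\le2\psi(\alpha)$, we get $|\tr\{(S-I)(A-A_0)\}|\le K_G/4$. Suppose instead $m>cn$. The columns of $\Gamma_G$ have squared length at most $1/\underline\kappa$, and its rows have at most $\Delta+1$ nonzero entries. By Cauchy--Schwarz, $\|A\|_{\rm op}\le L$, so $A=A_0$.

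In both cases, $\{\min(\alpha,L)-1\}^2\le2L\psi(\alpha)$ gives $\|A_0-I\|_F^2\le2LK_G$. Take $\theta=1/(16L)$ and diagonalize $A_0$. The chi-squared moment generating function gives
\[
\log\E\exp[-n\theta\,\tr\{(S-I)(A_0-I)\}]\le2n\theta^2\|A_0-I\|_F^2\le n\theta K_G/4.
\]
Hence $\tr\{(S-I)(A_0-I)\}\ge-K_G/4-16Lx/n$, except with probability $e^{-x}$. Use
\[
x=t+m\log2+s^\star\log3+\fp(G)\log(2\Delta).
\]
A feasible graph is determined by one of three states for each true edge and by the false parents of each node. The exceptional probabilities therefore sum to at most $e^{-t}$. So, for all feasible $G$,
\begin{equation}\label{eq:p3}
\ell_n(\Theta_G)-\ell_n(\Theta^\star)\ge K_G/2-O(\vartheta E_G).
\end{equation}

\emph{Step 4: conclusion.} Comparing $\hat\Gamma$ with the true parameter in \eqref{eq:obj} gives
\[
\ell_n(\hat\Gamma\hat\Gamma^\top)-\ell_n(\Theta^\star)+\lambda^2\fp(\hat G)\le\lambda^2\fn(\hat G)+\gap.
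\]
Insert \eqref{eq:p2} and \eqref{eq:p3}. By the lower bound on $\lambda^2$, the part of $O(\vartheta E_{\hat G})$ involving $\fp(\hat G)$ is at most $\lambda^2\fp(\hat G)/2$. Now \eqref{eq:p1} and the triangle inequality give the result. The exceptional probabilities total at most $10e^{-t}$.\qed

\subsection{Comparison with the strong beta-min condition}\label{app:compare}
Suppose that the distribution is faithful and has eigenvalues in $[\underline\kappa,\bar\kappa]$. Suppose also that, in every ordering, all nonzero regression coefficients have magnitude at least $b_{\min}$. In Definition~\ref{def:strong}, the nodes $i$ and $j$ are d-connected given $S$. An ordering that begins with $S,i,j$ therefore shows $|\rho_{ij\mid S}|\ge b_{\min}(\underline\kappa/\bar\kappa)^{1/2}$. So $w=0$ for some $\tau\asymp b_{\min}$. For $t\asymp\log m$ we have $r^2=O(\Delta m\log m/n)$. With suitably large implied constants, the recovery statement of \cite[Theorem~2]{Xu} under this hypothesis is thus a special case of Corollary~\ref{cor}(b).

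Our condition is much weaker. In a Gaussian Markov chain, the partial correlation of consecutive nodes is smallest in magnitude when all other nodes are conditioned on. Deleting a node leaves a Markov chain. A stationary autoregression of order one with coefficient $\rho\ne0$ therefore has $w=0$ for some $\tau$ depending only on $\rho$, even with the complete superstructure. Yet an ordering that begins with its two endpoints has the coefficient $\rho^{m-1}$.

In \cite{Xu}, the beta-min condition is stated only for orderings whose population graph lies within the superstructure. The proof applies it to the estimated ordering, which need not be of this kind. The following example shows that the restricted condition does not suffice, which is why we read it over all orderings, as in \cite{vdGB}.

Let $X_1,X_2$ be independent standard Gaussians, and let
\[
X_3=(X_1+X_2)/2+\epsilon_3,\qquad X_4=(X_1-X_2)/2+\epsilon_4,
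\]
with noise variances $1/2$. Take the moral graph as superstructure; it omits only the pair $\{3,4\}$. The law is invariant under exchanging $(X_1,X_2)$ with $(X_3,X_4)$. So, for every $\lambda$, the reversed graph, which is feasible and not equivalent to $G^\star$, scores at least as well as $G^\star$ with probability at least $1/2$. For each $n$, a sufficiently small generic perturbation of the parameters makes the model faithful and keeps this probability above $0.4$. The orderings whose population graph omits $\{3,4\}$ are then those ending in $3$ or $4$. Their nonzero coefficients are bounded away from zero uniformly in $n$. The restricted condition thus holds for large $n$, although exact recovery fails with probability above $0.4$.

\end{document}
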